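# Potential-independent *a posteriori* bounds for planewave eigenvalues and density matrices: counterexamples and sharp constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the $H^{-1}$ norm of the residual controls planewave errors for a periodic Schrödinger operator $-\Delta+V$, with bounded $V\ge1$, in dimension $d\le3$ and under a spectral gap assumption. Cancès, Dusson, Maday, Stamm, and Vohralík stated bounds whose prefactors involve $V$ only through eigenvalues. As the cutoff $N$ grows, these prefactors tend to one for eigenvalues and the energy norm, and to zero for the $L^2$ norm. One step of their proof is known to be unjustified. We show that the bounds are false, already for ground states of smooth potentials depending on $N$, and we identify what replaces them.

For $d=3$ and any inverse relative gap $c\ge3$, the cutoff brings no gain at all. The prefactors $c$ for the eigenvalue and $2c^2-c$ for the squared energy error are optimal for arbitrarily large $N$ and arbitrarily small residuals. For $d=2$ and large $c$, the same holds up to an absolute factor. For $d=1$, the optimal $L^2$ gain is $N^{-1/2}$ instead of $N^{-1}$. On bounded sets of $L^p$, $1<p\le2$, the eigenvalue and energy prefactors are again $1+O(N^{-2})$, whereas the optimal $L^2$ gain is $N^{-\sigma}$ with $\sigma=\max\{p-1,\,1+d/2-d/p\}$.

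## 1 Introduction

Planewaves are the standard basis for periodic Schrödinger operators, in particular in electronic structure calculations. The Laplacian is diagonal in this basis, so the $H^{-1}$ norm $\eta$ of the residual is an explicit sum over Fourier coefficients. It is therefore attractive to certify computed eigenvalues and eigenvectors from $\eta$, the cutoff $N$, and a bound on the spectral gap, with no further information on the potential.

Residual bounds under a gap condition go back to Temple, Kato [10], and Lehmann [11]; see Grubišić [7] for relative versions. Herbst, Levitt, and Cancès [8] applied them to planewaves, using the $L^2$ norm of the residual. Cancès, Dusson, Maday, Stamm, and Vohralík [4] developed a theory for eigenvalue clusters based on dual norms. For $A=-\Delta+V$ with period $2\pi$ and any bounded $V\ge1$, their Theorems 5.9 and 5.10 state that

$$
\mathrm{Err}_\lambda\le \mathrm{Err}_{H^1}^2\le\Big(1+\frac{4\lambda_{MN}c_N^2}{N^2}\Big)\eta^2, \tag{1.1}
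$$

$$
\mathrm{Err}_{L^2}\le\frac{\sqrt2\,c_N}{N}\,\eta. \tag{1.2}
$$

Here $\mathrm{Err}_\lambda$ is the error in the sum of the eigenvalues, and $\mathrm{Err}_{H^1}$ and $\mathrm{Err}_{L^2}$ are the energy and Hilbert–Schmidt errors in the density matrix. The number $\lambda_{MN}$ is the largest computed eigenvalue of the cluster, and $c_N$ is the inverse relative gap.

Bordignon *et al.* [1, Remark 3.5] observed that the proof uses $A^2\ge(-\Delta+1)^2$, which does not follow from $A\ge-\Delta+1$. They therefore work with the inverse of $A$ itself. Recently, Liu [12] obtained an explicit duality constant for spectral Galerkin methods on a box. It depends on $\sup V$, and he removes this dependence by modifying the discretization. To our knowledge, it has remained open whether (1.1)–(1.2) are true, possibly with larger constants or slower decay in $N$.

In this article, we answer this question. The setting is described in Section 2, and upper bounds are derived in Section 3. For a cluster at the bottom of the spectrum, with a lower bound $\underline\lambda$ on the next eigenvalue, classical arguments give

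$$
\mathrm{Err}_\lambda\le c_N\eta^2,\qquad \mathrm{Err}_{H^1}^2\le(2c_N^2-c_N)\eta^2,\qquad \mathrm{Err}_{L^2}^2\le\frac{2c_N^2}{\underline\lambda}\eta^2. \tag{1.3}
$$

These bounds ignore the fact that the residual contains only frequencies above $N$.

Our main result, Theorem 4.4, shows that **in three dimensions none of the three constants in (1.3) can be lowered, however large the cutoff is**. This holds for every prescribed $c_N\ge3$, with smooth potentials and arbitrarily small residuals. The right-hand side of (1.1) can thus underestimate the error by an arbitrarily large factor. In two dimensions and for large $c_N$, the bounds (1.3) are optimal up to an absolute factor.

The proof has two parts. First, a lattice of small scatterers makes the Galerkin matrix, the exact spectrum, and the residual see three different coefficients. This uses the critical scaling of Cioranescu and Murat [6]. The effective coefficient is analogous to that for Robin holes [9]; see also [5] for oscillating potentials. Second, we design a ground state whose residual is aligned with a low-lying state that the Galerkin matrix misses. For this, we connect a dense array of sources to a potential well by thin needles, in the spirit of Runge's pole-pushing argument. The needles have negligible capacity in three dimensions, which yields the exact constants.

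Section 5 treats dimension one and potentials bounded in $L^p$. Set

$$
\sigma:=\max\{p-1,\;1+d/2-d/p\},\qquad 1<p\le2. \tag{1.4}
$$

The first term is strictly larger exactly when $d=3$ and $p<3/2$. Table 1 collects the optimal orders. The upper bounds hold for all clusters, with constants depending on $\lambda_{MN}$, $c_N$, and, in the last row, on $p$ and $\|V\|_{L^p}$. The lower bounds are realized by ground states for which these quantities stay bounded.

| Bounded potentials $V\ge1$ | $\mathrm{Err}_\lambda/\eta^2-1$ and $\mathrm{Err}_{H^1}^2/\eta^2-1$ | $\mathrm{Err}_{L^2}/\eta$ | Results |
|---|---|---|---|
| Stated in [4] | $N^{-2}$ | $N^{-1}$ | |
| $d=2,3$ | $1$ | $1$ | 3.1, 3.2, 4.4 |
| $d=1$ | $N^{-1}$ | $N^{-1/2}$ | 3.2, 5.1 |
| Bounded in $L^p$, $1<p\le2$ | $N^{-2}$ | $N^{-\sigma}$ | 3.2, 3.3, 5.2, 5.3 |

*Table 1: Worst-case orders as $N\to\infty$.*

Our potentials depend on $N$, which is legitimate because a guaranteed bound must hold for every pair $(V,N)$. The abstract and finite element results of [4] are not affected. Conclusions are drawn in Section 6, and Appendix A proves the homogenization lemma.

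## 2 Setting

We fix the notation and recall the generic estimates that we use.

### 2.1 The eigenvalue problem and its discretization

Let $\Omega=(-\pi,\pi]^d$, $d\le3$, be the torus. All functions are real and periodic. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. We set $A_0:=-\Delta+1$ and $\|v\|_{H^s}:=\|A_0^{s/2}v\|$.

A potential is *admissible* if $V\in L^\infty(\Omega)$ and $V\ge1$. The operator $A=-\Delta+V$ then has eigenvalues $\lambda_1<\lambda_2\le\dots$ and orthonormal eigenvectors $\varphi_k$, with $\varphi_1>0$.

Let $\mathcal V_N$ be the space of trigonometric polynomials with frequencies $|k|\le N$, and let $Q$ be the orthogonal projector onto $\mathcal V_N^\perp$. Thus $\|Qv\|_{H^{s-1}}\le N^{-1}\|v\|_{H^s}$. The Galerkin eigenpairs of $A$ in $\mathcal V_N$ are denoted by $(\lambda_{iN},\varphi_{iN})$, with nondecreasing eigenvalues and orthonormal eigenvectors. We consider the cluster $m\le i\le M$ under the gap conditions of [4].

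**Assumption 2.1 (Gap conditions).** A number $\underline\lambda$ is given with $\lambda_{MN}<\underline\lambda\le\lambda_{M+1}$. If $m>1$, then also $\lambda_{m-1}<\lambda_m$ and $\lambda_{(m-1)N}<\lambda_{mN}$.

The inverse relative gap is

$$
c_N:=\max\Big\{\Big(\frac{\lambda_{mN}}{\lambda_{(m-1)N}}-1\Big)^{-1},\ \Big(1-\frac{\lambda_{MN}}{\underline\lambda}\Big)^{-1}\Big\},
$$

where the first term is omitted if $m=1$. Let $\gamma$ and $\gamma_N$ be the orthogonal projectors onto the exact and discrete eigenspaces of the cluster. With $\|\cdot\|_{\mathfrak S_2}$ the Hilbert–Schmidt norm, set

$$
\mathrm{Err}_\lambda:=\sum_{i=m}^M(\lambda_{iN}-\lambda_i),\quad \mathrm{Err}_{H^1}:=\|A^{1/2}(\gamma-\gamma_N)\|_{\mathfrak S_2},\quad \mathrm{Err}_{L^2}:=\|\gamma-\gamma_N\|_{\mathfrak S_2}.
$$

### 2.2 Residuals and generic error estimates

The residuals and the estimator are

$$
r_i:=(A-\lambda_{iN})\varphi_{iN}=Q(V\varphi_{iN}),\qquad \eta^2:=\sum_{i=m}^M\|r_i\|_{H^{-1}}^2.
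$$

Since $A\ge A_0$, we have $\sum_i(r_i,A^{-1}r_i)\le\eta^2$. Under Assumption 2.1, Theorem 4.1, estimate (4.4), and Lemma 4.7 of [4] give

$$
\mathrm{Err}_\lambda\le\mathrm{Err}_{H^1}^2\le\mathrm{Err}_\lambda+\lambda_M\mathrm{Err}_{L^2}^2, \tag{2.1}
$$

$$
\mathrm{Err}_{H^1}^2\le\sum_i(r_i,A^{-1}r_i)+2\lambda_{MN}\mathrm{Err}_{L^2}^2, \tag{2.2}
$$

$$
\mathrm{Err}_{L^2}^2\le2c_N^2\sum_i\|A^{-1}r_i\|^2, \tag{2.3}
$$

$$
\mathrm{Err}_{L^2}^2\le\frac{2c_N^2}{\underline\lambda}\sum_i(r_i,A^{-1}r_i)\qquad\text{if }m=1. \tag{2.4}
$$

None of these uses the step questioned in [1]. For $m=M=1$, direct expansion gives

$$
\mathrm{Err}_{L^2}^2=2\big(1-(\varphi_1,\varphi_{1N})^2\big),\qquad \mathrm{Err}_{H^1}^2=\mathrm{Err}_\lambda+\lambda_1\mathrm{Err}_{L^2}^2. \tag{2.5}
$$

We need two more standard facts. The maximum principle gives $|A^{-1}f|\le A^{-1}|f|\le A_0^{-1}|f|$. The convolution kernel of $A_0^{-1}$ has squared $L^2$ norm $(2\pi)^{-d}\sum_k(1+|k|^2)^{-2}\le1$. Hence

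$$
\|A^{-1}f\|_{L^\infty}\le\|f\|,\qquad \|A^{-1}f\|\le\|f\|_{L^1}. \tag{2.6}
$$

Next, for positive $\chi\in C^2$ and $v\in H^1$, integration by parts gives the ground state transform and, on replacing $v$ by $v/\chi$, an inequality:

$$
\|\nabla(\chi v)\|^2=\|\chi\nabla v\|^2-\int\chi\,\Delta\chi\,v^2,\qquad \int\frac{-\Delta\chi}{\chi}\,v^2\le\|\nabla v\|^2. \tag{2.7}
$$

## 3 Guaranteed upper bounds

Throughout this section, $V$ is admissible and Assumption 2.1 holds.

### 3.1 Bounds with no gain from the cutoff

The eigenvalue estimate below is a trace form of Lehmann's bounds [11]. We include the proof because we need the exact constant.

**Proposition 3.1 (Cutoff-independent bounds).** *If $m=1$, then (1.3) holds.*

*Proof.* On $X=\operatorname{span}\{\varphi_{1N},\dots,\varphi_{MN}\}$, consider the quadratic forms

$$
b(v)=\sum_k(\underline\lambda-\lambda_k)(v,\varphi_k)^2,\qquad b'(v)=\sum_k\frac{\underline\lambda-\lambda_k}{\lambda_k}(v,\varphi_k)^2.
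$$

The form $b$ is positive definite on $X$. Let $i\le M$. If $v$ is orthogonal to $\varphi_{i+1},\dots,\varphi_M$, then $b'(v)\ge b(v)/\lambda_i$ term by term. By the max–min principle, the $i$-th largest eigenvalue of $b'$ relative to $b$ is at least $1/\lambda_i$.

Let $\mathsf D=\operatorname{diag}(\lambda_{iN})$ and $\mathsf R_{ij}=(r_i,A^{-1}r_j)$. Expanding $\mathsf R_{ij}$ shows that the matrix with entries $(\varphi_{iN},A^{-1}\varphi_{jN})$ is $\mathsf D^{-1}+\mathsf D^{-1}\mathsf R\mathsf D^{-1}$. The relative eigenvalues are therefore those of

$$
\mathsf D^{-1}+\mathsf D^{-1}\mathsf R'\mathsf D^{-1},\qquad \mathsf R':=\underline\lambda\,(\underline\lambda-\mathsf D)^{-1/2}\mathsf R\,(\underline\lambda-\mathsf D)^{-1/2}.
$$

The inverse of this matrix is at least $\mathsf D-\mathsf R'$. Taking traces gives $\sum_{i\le M}\lambda_i\ge\operatorname{Tr}\mathsf D-c_N\operatorname{Tr}\mathsf R$, which is the first bound.

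The third bound follows from (2.4). The second then follows from (2.1) and $\lambda_M/\underline\lambda\le1-1/c_N$. ∎

### 3.2 Bounds with a gain from the cutoff

**Theorem 3.2 (Duality bounds).** *There holds*

$$
\mathrm{Err}_{L^2}\le\sqrt2\,c_N\,\omega\,\eta,\qquad \mathrm{Err}_\lambda\le\mathrm{Err}_{H^1}^2\le(1+4\lambda_{MN}c_N^2\omega^2)\eta^2
$$

*with $\omega=1$, and with each of the following choices:*

*(a) $\omega^2=5\|V\|_{L^\infty}/(4N^2)$;*

*(b) $\omega^2=8/N$, if $d=1$;*

*(c) $\omega=C\|V\|_{L^p}N^{-\sigma}$, where $1<p\le2$ and $C$ depends only on $d$ and $p$.*

*Proof.* Let $f\in L^2$ and $u=A^{-1}f$. It suffices to prove $\|Qu\|_{H^1}\le\omega\|f\|$. Indeed, for $r=Qr$, the identity $(A^{-1}r,f)=(r,Qu)$ then gives

$$
\|A^{-1}r\|\le\omega\|r\|_{H^{-1}}, \tag{3.1}
$$

and we conclude by (2.1)–(2.3). The choice $\omega=1$ follows from $\|u\|_{H^1}^2\le(f,u)$. For the others, write $A_0u=f-Wu$ with $W=V-1$.

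(a) We have $(Wu,u)\le(f,u)-\|u\|^2\le\|f\|^2/4$. Thus

$$
\|A_0u\|\le\big(1+\tfrac12\|W\|_{L^\infty}^{1/2}\big)\|f\|\le\big(\tfrac54\|V\|_{L^\infty}\big)^{1/2}\|f\|.
$$

(b) Integrating the equation for $A^{-1}|f|$ gives $\int V|u|\le\|f\|_{L^1}$. Hence $\|A_0u\|_{L^1}\le2\|f\|_{L^1}$, and the coefficients of $A_0u$ in the orthonormal Fourier basis are at most $2\|f\|$ in modulus. Therefore

$$
\|Qu\|_{H^1}^2\le4\|f\|^2\sum_{|k|>N}k^{-2}\le\frac8N\|f\|^2.
$$

(c) Let $Z=\|V\|_{L^p}\|f\|$. By (2.6), $\|u\|_{L^\infty}+\|A_0u\|_{L^p}\le CZ$. The smooth dyadic block $u_j$ of $u$, at frequencies of size $2^j$, thus satisfies $\|u_j\|_{L^p}\le C4^{-j}Z$ and $\|u_j\|_{L^\infty}\le CZ$.

Hölder's inequality gives $\|u_j\|\le C2^{-jp}Z$. Bernstein's inequality gives $\|u_j\|\le C2^{jd(1/p-1/2)}4^{-j}Z$. Hence $\|u_j\|_{H^1}\le C2^{-j\sigma}Z$, and we sum over the blocks meeting $\{|k|>N\}$. ∎

Choice (a) is a periodic analogue of [12, Theorem 4.9]. For eigenvalues and the energy norm, one can do better than (c): a part of the potential with small integral costs nothing, whatever its height.

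**Theorem 3.3 (Bound under a tail condition).** *Let $K\ge1$ satisfy $8\lambda_{MN}c_N^2\int(V-K)_+\le1$. Then*

$$
\mathrm{Err}_\lambda\le\mathrm{Err}_{H^1}^2\le\Big(1+\frac{10K\lambda_{MN}c_N^2}{N^2}\Big)\eta^2.
$$

*For $1<p<\infty$, one may take $K=\max\{1,(8\lambda_{MN}c_N^2\|V\|_{L^p}^p)^{1/(p-1)}\}$.*

*Proof.* Let $W=(V-K)_+$ and $A_1=A-W$. For a residual $r$, set

$$
y=A^{-1}r,\qquad y_1=A_1^{-1}r=y+A_1^{-1}Wy,\qquad Z=(Wy,y).
$$

Then

$$
\|r\|_{H^{-1}}^2\ge(r,y_1)=(r,y)+Z+(A_1^{-1}Wy,Wy)\ge(r,y)+Z.
$$

By (2.6), $\|y-y_1\|^2\le\|Wy\|_{L^1}^2\le\|W\|_{L^1}Z$. Applying (3.1) with choice (a) to $A_1$, we get

$$
\|y\|^2\le\frac{5K}{2N^2}\|r\|_{H^{-1}}^2+2\|W\|_{L^1}Z.
$$

In the resulting bound for $(r,y)+4\lambda_{MN}c_N^2\|y\|^2$, the coefficient of $Z$ is nonpositive. Summing over the cluster and using (2.1)–(2.3) proves the estimate. The last claim follows from $(V-K)_+\le K^{1-p}V^p$. ∎

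## 4 Lower bounds in two and three dimensions

From now on, $m=M=1$. In this section $d\in\{2,3\}$, and $G$ is the mean-zero periodic solution of $-\Delta G=|\Omega|\delta_0-1$. It is bounded below and belongs to $L^2\cap W^{1,1}$. If $\Gamma(|x|)$ is the fundamental solution of $-\Delta$ in $\mathbb R^d$, then $G-|\Omega|\Gamma(|\cdot|)$ is bounded on $[-4,4]^d$.

### 4.1 Potentials made of small scatterers

**Lemma 4.1 (Scatterers).** *Let $\kappa>0$. For all large integers $n$, there exist smooth $2\pi/n$-periodic functions $\nu_n\ge0$ and $z_n$ such that*

$$
-\Delta z_n=\kappa(\nu_n-1),\qquad -Cn^{-2}\le z_n\le1+Cn^{-2},
$$

*and $|z_n-1|\le Cn^{-2}$ on $\operatorname{supp}\nu_n$. Moreover, $z_n$ is bounded in $H^1$ and tends to zero in $W^{1,3/2}$.*

*Proof.* Define small radii $\rho<\rho'$ by $\kappa|\Omega|\Gamma(\rho)=n^2$ and $\kappa|\Omega|\Gamma(\rho')=n^2-1$. Let $\varrho$ be a smooth radial probability density supported in $\{\rho\le|y|\le\rho'\}$, extended periodically. Set

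$$
\nu_n(x)=|\Omega|\varrho(nx),\qquad z_n(x)=\kappa n^{-2}(G*\varrho)(nx).
$$

By Newton's theorem, the mean of $\Gamma(|y-y'|)$ over $|y'|=t$ is $\Gamma(\max\{|y|,t\})$. Together with the properties of $G$, this gives the pointwise bounds.

Next, $\|\nabla z_n\|^2=\kappa\int(\nu_n-1)z_n\le C$ and $\|z_n\|_{W^{1,1}}\le C/n$. Interpolation gives the last claim. ∎

The next lemma, proved in Appendix A, separates what is computed, what is estimated, and what is true.

**Lemma 4.2 (Three limits).** *Let $\bar V$ be admissible, and let $s$ be smooth with $0\le s\le\bar V-1$. Define the admissible potentials*

$$
V_n:=\bar V+s(\nu_n-1),\qquad V_*:=\bar V-\frac{s^2}{\kappa+s}.
$$

*For fixed $N$, the following hold as $n\to\infty$.*

*(a) The Galerkin matrices of $-\Delta+V_n$ converge to that of $-\Delta+\bar V$.*

*(b) If $v_n\to v$ in $\mathcal V_N$, then $\|Q(V_nv_n)\|_{H^{-1}}^2\to\|Q(\bar Vv)\|_{H^{-1}}^2+\kappa^{-1}\|sv\|^2$.*

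*(c) Each eigenvalue of $-\Delta+V_n$ converges to the corresponding eigenvalue of $-\Delta+V_*$. The positive normalized ground states converge in $L^2$.*

### 4.2 A well coupled to an exterior region

Fix $c\ge3$ and $\lambda\ge20$, and set

$$
\Lambda:=\frac{c\lambda}{c-1},\qquad R^2:=\frac{6d}{\lambda-2}\le1.
$$

Let $B$ and $B'$ be the open balls centered at $0$ with radii $R$ and $R/2$, and let $D=\Omega\setminus\overline B$. The ground state will be concentrated in $B$, and we prescribe its profile $h$ in $D$.

Let $h\in C^2(\Omega)$ be positive with $\Delta h\ge0$ outside $B'$, and set $W:=\lambda-1+\Delta h/h$ on $D$. Let $\kappa>0$, and let $s\in C_c^\infty(D)$ be nonzero with $0\le s\le W$. Define

$$
V_D:=1+W-\frac{s^2}{\kappa+s},\qquad f:=\frac{s^2h}{\kappa+s},\qquad b(\psi):=\int_D|\nabla\psi|^2+(V_D-\lambda)\psi^2.
$$

Finally, let $\ell$ be the lowest Dirichlet eigenvalue of $-\Delta+V_D$ on $D$.

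**Proposition 4.3 (Reduction to the exterior region).** *Suppose $\ell>\Lambda$. Let $\psi\in H_0^1(D)$ satisfy $(f,\psi)\ne0$, and set*

$$
\Theta:=\frac{\kappa\,(f,\psi)^2}{\|sh\|^2\,b(\psi)}. \tag{4.1}
$$

*For every $\varepsilon>0$, there exist $C$ and $N_0$ with the following property. For each $N\ge N_0$, there are a smooth admissible $V$ and a number $\underline\lambda$ satisfying Assumption 2.1 such that*

$$
c_N=c,\qquad |\underline\lambda-\Lambda|\le\varepsilon,\qquad \|V\|_{L^1}\le C,\qquad 0<\eta\le\varepsilon,
$$

$$
\mathrm{Err}_\lambda\ge(\Theta-\varepsilon)\eta^2,\qquad \mathrm{Err}_{L^2}^2\ge\Big(\frac{2\Theta^2}{\kappa}-\varepsilon\Big)\eta^2.
$$

*Proof.* **Step 1: the well.** Let $w=(R^2-|x|^2)_+^3\in C^2(\Omega)$. In $B$, with $y=R^2/(R^2-|x|^2)\ge1$, a computation gives

$$
U:=\lambda+\frac{\Delta w}{w}=2+\frac{(y-1)(24y-6d)}{R^2}\ge2.
$$

In particular, $U$ is comparable to $\operatorname{dist}(x,\partial B)^{-2}$.

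The Brascamp–Lieb inequality [2] implies that a probability density $e^{-\Phi}$ on a convex domain, with $\nabla^2\Phi\ge aI$, has Poincaré constant at most $1/a$. Here the Hessian of $-\log w^2$ is at least $12R^{-2}I$. By (2.7),

$$
\int_B|\nabla v|^2+(U-\lambda)v^2\ge\frac{12}{R^2}\Big(\int_Bv^2-\frac{(v,w)^2}{\|w\|^2}\Big) \tag{4.2}
$$

for $v\in C_c^\infty(B)$. Hardy's inequality and density extend this to $H_0^1(B)$. Note that $12R^{-2}>\lambda/2\ge\Lambda-\lambda$.

**Step 2: a potential with prescribed ground state.** For large $T$, set

$$
\phi_T:=h+Tw,\qquad \bar V_T:=\lambda+\frac{\Delta\phi_T}{\phi_T}.
$$

We have $(\Delta+\lambda-1)\phi_T\ge(\Delta+\lambda-1)h+Tw$. The right-hand side is nonnegative outside $B'$, and also in $B'$ for large $T$. Thus $\bar V_T$ is admissible and continuous.

Being positive, $\phi_T$ is the ground state of $-\Delta+\bar V_T$, with eigenvalue $\lambda$. Moreover, $\bar V_T=1+W$ on $D$, and $\bar V_T\to U$ pointwise in $B$ as $T\to\infty$.

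Let $A_T:=-\Delta+\bar V_T-s^2/(\kappa+s)$, with eigenvalues $\mu_k$ and orthonormal eigenvectors $u_k$. Since $\phi_T=h$ on $\operatorname{supp}s$,

$$
(A_T-\lambda)\phi_T=-f. \tag{4.3}
$$

**Step 3: $\mu_2>\Lambda$ for large $T$.** Otherwise, along a sequence $T\to\infty$, the vectors $u_1,u_2$ are bounded in $H^1$. After extraction, they converge weakly in $H^1$, strongly in $L^2$, and almost everywhere to an orthonormal pair. By weak lower semicontinuity and Fatou's lemma, every $v$ in the span of this pair satisfies

$$
\|\nabla v\|^2+\int_BUv^2+\int_DV_Dv^2\le\Lambda\|v\|^2.
$$

Choose such a $v\ne0$ with $(v,w)=0$. As $\int_BUv^2<\infty$, its trace on $\partial B$ vanishes. Thus $v|_B\in H_0^1(B)$ and $v|_D\in H_0^1(D)$, which contradicts (4.2) and $\ell>\Lambda$.

**Step 4: errors in the limit problem.** Scale $\psi$ so that $(f,\psi)=b(\psi)$, and let $E:=\kappa^{-1}\|sh\|^2$. Then $b(\psi)=\Theta E$ and $\|f\|^2\le\kappa E$.

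Write $\phi_T=au_1+\phi^\perp$ with $\phi^\perp\perp u_1$. By (4.3) and Step 3, $\|\phi^\perp\|\le\|f\|/(\Lambda-\lambda)$. Since $\|\phi_T\|\to\infty$, the quantities $a^2$, $\|\phi_T\|^2$, and $\|\phi_T+\psi\|^2$ are asymptotically equivalent.

The Rayleigh principle with trial function $\phi_T+\psi$ gives

$$
(\lambda-\mu_1)\|\phi_T+\psi\|^2\ge(f,h)+2(f,\psi)-b(\psi)=(f,h)+\Theta E. \tag{4.4}
$$

Testing (4.3) with $au_1$ gives $(\lambda-\mu_1)a^2=(f,h)-(f,\phi^\perp)$. Comparison with (4.4) yields $-(f,\phi^\perp)\ge\Theta E-o(1)$. Using $(f,h)\ge0$ and the Cauchy–Schwarz inequality, we obtain

$$
\liminf_{T\to\infty}\frac{(\lambda-\mu_1)\|\phi_T\|^2}{E}\ge\Theta,\qquad \liminf_{T\to\infty}\frac{\|\phi^\perp\|^2}{E}\ge\frac{\Theta^2}{\kappa}. \tag{4.5}
$$

**Step 5: return to planewaves.** Fix a large $T$. As $N\to\infty$, the lowest Galerkin eigenvalue for $\bar V_T$ is eventually simple and tends to $\lambda$. Its eigenvector tends to $\phi_T/\|\phi_T\|$ in $L^2$, up to sign. Its residual has $H^{-1}$ norm at most $\|\bar V_T\|_{L^\infty}/N$.

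Apply Lemma 4.2 to $V_n=\bar V_T+s(\nu_n-1)$. Letting first $n\to\infty$ and then $N\to\infty$, we find $\int V_n\to\int\bar V_T$ and

$$
\lambda_{1N}\to\lambda,\qquad \lambda_k\to\mu_k,\qquad \eta^2\to\frac{E}{\|\phi_T\|^2},\qquad \mathrm{Err}_{L^2}^2\to\frac{2\|\phi^\perp\|^2}{\|\phi_T\|^2}.
$$

Set $\underline\lambda=c\lambda_{1N}/(c-1)$, which tends to $\Lambda<\mu_2$. By (4.5), all the required inequalities hold strictly if we choose $T$ large, then any $N\ge N_0(T)$, and then $n$ large. They persist when the continuous potential $V_n$ is replaced by a sufficiently close mollification, with $\underline\lambda$ given by the same formula. ∎

### 4.3 Final estimates

**Theorem 4.4 (No gain from the cutoff).** *There are absolute constants $c_0\ge3$ and $\vartheta_0>0$ such that the following holds. Let $0<\varepsilon<1$, and consider either of two cases.*

***Case I:*** *$d=3$, $c\ge3$, and $\vartheta=1-\varepsilon$.*

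***Case II:*** *$d=2$, $c\ge c_0$, and $\vartheta=\vartheta_0$.*

*Then there exist $C$ and $N_0$, depending on $c$ and $\varepsilon$, with the following property. For every $N\ge N_0$, there are a smooth admissible $V$ and a number $\underline\lambda$ satisfying Assumption 2.1 with $m=M=1$, such that*

$$
c_N=c,\qquad \underline\lambda+\|V\|_{L^1}\le C,\qquad 0<\eta\le\varepsilon,
$$

*and*

$$
\mathrm{Err}_\lambda\ge\vartheta\,c\,\eta^2,\qquad \mathrm{Err}_{H^1}^2\ge\vartheta\,(2c^2-c)\,\eta^2,\qquad \mathrm{Err}_{L^2}^2\ge\vartheta\,\frac{2c^2}{\underline\lambda}\,\eta^2.
$$

*Proof.* Fix $C_0$ with $G+C_0\ge1$.

**(Case I)** We apply Proposition 4.3 with $\kappa=\Lambda$. It suffices to construct data with $\ell>\Lambda$ and $\Theta\ge c-\delta$, for any given $\delta>0$. This gives the first and third bounds. The second then follows from (2.5), because $\lambda_1\ge\lambda_{1N}-c\eta^2$ and $\lambda_{1N}/\underline\lambda=1-1/c$.

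*The needles.* Let $j$ be a large odd integer and $X=(2\pi/j)\mathbb Z^3\cap(-\pi,\pi)^3$. Let $\Sigma$ be the union of the segments $[-x,x]$, $x\in X$. A finite union of segments has zero $H^1$ capacity in three dimensions. Hence there is a smooth $\psi$, vanishing near $\overline B\cup\Sigma$, such that

$$
0\le\psi\le1,\qquad \|1-\psi\|_{H^1}^2\le C_1R, \tag{4.6}
$$

with $C_1$ independent of $j$ and $\lambda$. Indeed, multiply a cutoff for $B$ at scale $R$ by a cutoff for $\Sigma$ that is sufficiently close to $1$ in $H^1$.

Choose a smooth $\zeta$ with $0\le\zeta\le1$, equal to $1$ on $\operatorname{supp}\psi$ and vanishing on an open neighborhood $O$ of $\overline B\cup\Sigma$. For each $x\in X$, choose an ellipsoid $\mathcal E_x=\{q_x>0\}$ that is centered at $0$, contains $x$, and has closure in $O\cap(-\pi,\pi)^3$. Here $1-q_x$ is a positive definite quadratic form.

*The profile.* Let $\varrho$ be a smooth probability density on $\Omega$, so concentrated near $0$ that the support of $\varrho(j\,\cdot)$ lies in $\bigcup_x\mathcal E_x$. Set $g:=j^{-2}(G*\varrho+C_0)(j\,\cdot)$. Then

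$$
\Delta g=1-|\Omega|\varrho(j\,\cdot),\qquad g\ge j^{-2},\qquad \|g\|\le C_2j^{-2}, \tag{4.7}
$$

where $C_2$ is absolute because $G\in L^2$.

On $\mathcal E_x\setminus B'$, the gradient of $q_x$ is bounded away from zero and $0<q_x\le1$. For a large enough integer $k\ge3$, we therefore have on these sets

$$
\Delta(q_x^k)=kq_x^{k-2}\big((k-1)|\nabla q_x|^2+q_x\Delta q_x\big)\ge(1+j^2)q_x^k.
$$

Let $u=t\sum_{x\in X}(q_x)_+^k\in C^2(\Omega)$, with $t$ so large that $u\ge|\Omega|\varrho(j\,\cdot)$. Put $h:=g+u$. Outside $B'$, (4.7) gives

$$
\Delta h\ge\Delta g+u+j^2u\ge1+u/g=h/g.
$$

Thus $h$ is an allowed profile, and $W\ge1/g$ on $D$. On $\operatorname{supp}\zeta$, we have $h=g$ and $W=\lambda-1+1/g$. We take $s:=\zeta W\in C_c^\infty(D)$.

*The gap.* Since $s\le W$ and $\kappa=\Lambda$,

$$
V_D\ge1+\frac{\Lambda W}{\Lambda+W}\ge1+\Lambda-\Lambda^2g.
$$

For $v\in H_0^1(D)$, extended by zero, it follows that

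$$
\int_D|\nabla v|^2+V_Dv^2\ge\Lambda\|v\|^2+\|v\|_{H^1}^2-\Lambda^2\|g\|\,\|v\|_{L^4}^2.
$$

By (4.7) and Sobolev's inequality on $\Omega$, we get $\ell>\Lambda$ for large $j$.

*The value of $\Theta$.* We have $sh=\zeta(1+(\lambda-1)g)$. On $\operatorname{supp}\psi$,

$$
f\ge sh-\Lambda h\ge1-\Lambda g,\qquad V_D-\lambda\le1+\Lambda-\lambda=1+\Lambda/c.
$$

Insert these bounds in (4.1) and use (4.6)–(4.7). For large fixed $\lambda$, this gives

$$
\liminf_{j\to\infty}\Theta\ge\frac{\Lambda\big(|\Omega|-(C_1R|\Omega|)^{1/2}\big)^2}{|\Omega|\big(C_1R+(1+\Lambda/c)|\Omega|\big)}.
$$

As $\lambda\to\infty$, we have $R\to0$ and $\Lambda\to\infty$, so the right-hand side tends to $c$. We choose first $\lambda$ and then $j$, both independently of $N$.

**(Case II)** Take $\lambda=20$ and $h=G*\varrho+C_0$, where $\varrho$ is a smooth probability density supported in $B'$. Then $\Delta h=1$ outside $B'$, and $W=\lambda-1+1/h$. Let $s=\zeta W$, where $\zeta\in C_c^\infty(D)$, $0\le\zeta\le1$, and $\zeta=1$ on the strip $\{|x_1|\ge\pi/2\}$.

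The eigenvalue $\ell=\ell(\kappa)$ is continuous and strictly increasing in $\kappa$. On the strip, $V_D\le1+\kappa$, so the trial function $\max\{-\cos x_1,0\}$ gives $\ell(\kappa)\le2+\kappa$. As $\kappa\to\infty$, $V_D\to\lambda+1/h$ uniformly, so $\ell(\kappa)>\lambda$ for large $\kappa$. Hence $\ell(\kappa_0)=\lambda$ for a unique $\kappa_0>0$.

For large $c$, choose $\kappa$ with $\ell(\kappa)-\lambda=2\lambda/(c-1)$. Then $\ell>\Lambda$, and $\kappa\to\kappa_0$ as $c\to\infty$. Let $\psi$ be the positive normalized Dirichlet ground state on the connected set $D$. Then $b(\psi)=2\lambda/(c-1)$, while $(f,\psi)$ has a positive limit.

Thus $\Theta/c$ is bounded below by a positive absolute constant, and $\kappa$ stays bounded. Proposition 4.3 gives the first and third bounds. The second follows from $\mathrm{Err}_{H^1}\ge\mathrm{Err}_{L^2}$, a consequence of (2.5). ∎

**Remark 4.5 (Consequences).** For $d\ge2$, the prefactors in (1.1)–(1.2) cannot be replaced by any that tend to $1$ and $0$ uniformly for bounded $\lambda_{1N}$, $c_N$, and $\|V\|_{L^1}$. Moreover, [4, (4.6)] gives the leading energy prefactor $2c_N^2$, which is used there for finite elements without elliptic regularity. For $d=3$ and $c_N\ge3$, that prefactor is optimal up to the term $-c_N$, even for planewaves and smooth potentials.

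## 5 Lower bounds in one dimension and under an $L^p$ bound

We now show that the powers of $N$ in Table 1 cannot be improved in the remaining cases.

### 5.1 The one-dimensional case

Leading-order planewave errors for Dirac potentials were studied in [3]. Here we need the sign of the next term, relative to $\eta^2$.

**Theorem 5.1 (Optimality of the gain $N^{-1/2}$).** *Let $d=1$ and $m=M=1$. For every large $N$, there is a smooth admissible $V$ satisfying Assumption 2.1, with $\underline\lambda$, $c_N$, and $\|V\|_{L^1}$ bounded independently of $N$, such that $\eta>0$ and*

$$
\mathrm{Err}_{H^1}^2\ge\mathrm{Err}_\lambda\ge\Big(1+\frac1N\Big)\eta^2,\qquad \mathrm{Err}_{L^2}^2\ge\frac{\eta^2}{68N}.
$$

*Proof.* Set $\alpha=16$ and

$$
\phi(x)=2-(1-4|x|)_+^2,\qquad V_0=33-\frac{32}{\phi}\,\mathbf 1_{\{|x|<1/4\}}\ge1.
$$

We first use the potential $V_0+\alpha\delta_0$, in the form sense. We have $\phi(0)=1$ and $\phi''=16\delta_0-32\cdot\mathbf 1_{\{|x|<1/4\}}$. The positive function $\phi$ is therefore the ground state, with simple eigenvalue $33$. Fix $\underline\lambda\in(33,\lambda_2)$. With a suitable sign, $\phi_N:=\|\phi\|\varphi_{1N}$ tends to $\phi$ in $H^1$, and $\lambda_{1N}\to33$.

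Let $b_N$ be the bilinear form of $A-\lambda_{1N}$. Define

$$
r:=b_N(\phi_N,\cdot)=\alpha\phi_N(0)Q\delta_0+Q(V_0\phi_N),\qquad q:=-A_0^{-1}r,
$$

and let $\tau:=\|Q\delta_0\|_{H^{-1}}^2\sim1/(\pi N)$. As $\|Q(V_0\phi_N)\|_{H^{-1}}=O(1/N)$,

$$
e^2:=\|r\|_{H^{-1}}^2\sim\alpha^2\tau,\qquad q(0)\sim-\alpha\tau,\qquad \|q\|=O(N^{-3/2}). \tag{5.1}
$$

Let $a=\int\phi^2\cos x\big/\int\phi^2$. We have $a\le0$, because $\phi^2-4$ is nonpositive and supported where $\cos x>0$. The function $\psi=\phi\,(\cos x-a)/(1-a)$ is orthogonal to $\phi$ and satisfies $\psi(0)=1$. By the ground state transform, its energy for $A-33$ is

$$
\mathcal E=(1-a)^{-2}\int\phi^2\sin^2x\le4\pi.
$$

Choose $\psi_N\in\mathcal V_N$ orthogonal to $\phi_N$ with $\psi_N\to\psi$ in $H^1$. We have $b_N(\phi_N,\psi_N)=0$, $b_N(\phi_N,q)=-e^2$, and

$$
b_N(q,q)=e^2+\alpha q(0)^2+O(\|q\|^2),\qquad b_N(q,\psi_N)=\alpha q(0)\psi_N(0)+O(\|q\|).
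$$

For $v=\phi_N+q+\alpha\tau\psi_N$, estimate (5.1) then gives

$$
b_N(v,v)=-e^2-\alpha^2\tau^2(\alpha-\mathcal E)+o(\tau^2),\qquad \|v\|^2=\|\phi\|^2+O(\tau^2).
$$

Since $\eta^2=e^2/\|\phi\|^2$, the Rayleigh principle yields

$$
\frac{\mathrm{Err}_\lambda}{\eta^2}\ge1+\frac{16-4\pi}{\pi N}+o(1/N)>1+\frac1N
$$

for large $N$.

Now fix $N$ and mollify the potential. The mollifications are admissible, have the same integral, and converge in $H^{-1}$. Since $H^1$ is an algebra, the associated forms converge in norm. The eigenvalues, the discrete ground state, and $\eta$ therefore converge, and the strict inequalities persist. The $L^2$ bound follows from (2.1), (2.2), and $\lambda_{1N}\le34$. ∎

### 5.2 Potentials bounded in $L^p$

The next examples are trigonometric polynomials of degree $O(N)$. They use $\underline\lambda=2$, the second eigenvalue of $A_0$, which is the choice of lower bound made in the computations of [4].

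**Theorem 5.2 (Optimality of the gain $N^{-\sigma}$).** *Let $d\le3$, $1<p<2$, and $m=M=1$. There exists $\vartheta>0$ with the following property. For every large $N$, there is an admissible trigonometric polynomial $V$, of degree at most $5N$ in each variable and with $\|V-1\|_{L^p}\le1$, such that Assumption 2.1 holds with $\underline\lambda=2$ and $c_N\le3$, and*

$$
\mathrm{Err}_{L^2}\ge\vartheta N^{-\sigma}\eta>0.
$$

*Proof.* The constants $C$ and $\theta>0$, and those in $O(\cdot)$, depend only on $d$ and $p$.

**Step 1: the potential.** If $d=3$ and $p<3/2$, take $J=\lceil N^{2p/3}\rceil$ and $n=\lceil4N/J\rceil$. Otherwise take $J=4N$ and $n=1$. In both cases, $4N\le nJ\le5N$.

With the Fejér kernel $\mathcal F_J(y)=\sum_{|k|<J}(1-|k|/J)e^{iky}\ge0$, define

$$
\beta=J^{-d(1-1/p)},\qquad F(x)=\beta\prod_{i=1}^d\mathcal F_J(nx_i),\qquad S=(1+\cos x_1)F.
$$

Set $\tau=\beta J^{d/2}/N$. By (1.4), $\tau$ is comparable to $N^{-\sigma}$, and $N\tau\to\infty$.

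The function $F$ has mean $\beta$ and maximum $\beta J^d$. Thus $\|S\|_{L^p}\le C$ and $\|S\|\le CN\tau$. For $J/3\le k_i\le J/2$, the coefficient of $e^{ink\cdot x}$ in $F$ is at least $2^{-d}\beta$, and $N<|nk|\le CN$. Consequently, $\|QF\|_{H^{-1}}\ge\theta\tau$.

All Fourier coefficients of $F$ are nonnegative. Those of $S$ and $S\cos x_1$ therefore dominate those of $F$ and $F/2$, respectively. Hence

$$
\|Q(Sv)\|_{H^{-1}}\le C\tau\|v\|_{L^\infty},\qquad \big(QS,\,Q(S\cos x_1)\big)_{H^{-1}}\ge\theta\tau^2. \tag{5.2}
$$

Next,

$$
\|A_0^{-1}F\|_{L^\infty}\le\beta\sum_{|k|_\infty<J}(1+n^2|k|^2)^{-1}.
$$

For $d=1,2,3$, this is at most $C\beta$, $C\beta\log J$, and $C\beta(1+J/n^2)$, respectively. Each is bounded by our choice of $J$ and $n$. Positivity, and (2.7) with $\chi=A_0^{-1}S$, now give

$$
\|A_0^{-1}(Sv)\|_{L^\infty}\le C\|v\|_{L^\infty},\qquad \int Sv^2\le C\|v\|_{H^1}^2. \tag{5.3}
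$$

The second estimate implies $\|Sv\|_{H^{-1}}\le C\|v\|_{H^1}$.

Set $V=1+tS$, where $t>0$ is small and independent of $N$. Then $\|V-1\|_{L^p}\le1$, $\lambda_{1N}\le1+2t$, and $\lambda_2\ge2$. In particular, $c_N\le3$.

**Step 2: the residual.** By (2.6), (5.3), and the eigenvalue equation, $\varphi_1=A_0^{-1}\varphi_1+O(t)$ in $L^\infty$. The operator $A_0^{-1}$ has norm $1/2$ on mean-zero functions. The mean-zero part of $\varphi_1$ is thus $O(t)$ in $L^2$, and then in $L^\infty$ by (2.6). Hence

$$
\|\varphi_1-a\|_{L^\infty}=O(t),\qquad a:=|\Omega|^{-1/2}.
$$

Choose the sign so that $(\varphi_1,\varphi_{1N})\ge0$. By (2.5) and Proposition 3.1,

$$
\|\varphi_1-\varphi_{1N}\|_{H^1}^2\le\mathrm{Err}_\lambda+\lambda_1\|\varphi_1-\varphi_{1N}\|^2\le\mathrm{Err}_{H^1}^2\le15\eta^2.
$$

Using (5.2)–(5.3) in $r_1=tQ(S\varphi_{1N})$ gives $r_1=taQS+O(t^2\tau+t\eta)$ in $H^{-1}$. For small $t$, we conclude that

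$$
\eta\le Ct\tau,\qquad r_1=taQS+O(t^2\tau)\quad\text{in }H^{-1}. \tag{5.4}
$$

**Step 3: a dual function.** Let $u_0=A^{-1}(2\cos x_1)=\cos x_1-tA_0^{-1}(Su_0)$, and set $u=u_0-(u_0,\varphi_1)\varphi_1$. Then $u\perp\varphi_1$ and $\|Au\|\le C$. By (2.6), (5.3), and Step 2, $u=\cos x_1+O(t)$ in $L^\infty$. Therefore

$$
A_0Qu=QAu-tQ(Su)=-tQ(S\cos x_1)+O(t^2\tau+1/N)\quad\text{in }H^{-1}.
$$

Combining this with (5.2) and (5.4) gives

$$
|(r_1,u)|=|(r_1,A_0Qu)_{H^{-1}}|\ge a\theta t^2\tau^2-Ct^3\tau^2-Ct\tau/N\ge\tfrac12a\theta t^2\tau^2,
$$

provided we fix $t$ small and then take $N$ large.

Finally, $(A-\lambda_{1N})u$ is orthogonal to $\varphi_1$ and bounded in $L^2$. By (2.5),

$$
|(r_1,u)|=|(\varphi_{1N},(A-\lambda_{1N})u)|\le C\,\mathrm{Err}_{L^2}.
$$

Together with $\eta\le Ct\tau$, this proves the theorem. ∎

**Remark 5.3 (The remaining entries of Table 1).** Let $k=2N+1$, $V=1+t(1+\cos kx_1)$, and $\underline\lambda=2$. The discrete ground state is constant, and $\eta^2=t^2/(2+2k^2)$. For fixed $N$, second-order perturbation theory gives, as $t\to0$,

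$$
\frac{\mathrm{Err}_\lambda}{\eta^2}\to1+\frac1{k^2},\qquad \frac{\mathrm{Err}_{L^2}^2}{\eta^2}\to\frac{2(1+k^2)}{k^4}.
$$

Thus the order $N^{-2}$ in Theorem 3.3 and the gain $N^{-1}$ for $p=2$ are optimal, even on bounded sets of $L^\infty$.

## 6 Conclusion

We have shown that the potential-independent planewave bounds (1.1)–(1.2) fail in dimensions one, two, and three, and we have found the optimal powers of the cutoff that replace them. In three dimensions and for $c_N\ge3$, the cutoff-independent constants in (1.3) are best possible. For $d\ge2$, a guaranteed prefactor tending to one therefore needs more information on the potential. An $L^1$ bound is insufficient, whereas any $L^p$ bound with $p>1$ suffices. On the $L^p$ scale, the full gain $N^{-1}$ for the density matrix holds exactly when $p\ge2$.

For a fixed bounded potential, Theorem 3.2 restores the orders stated in [4], with explicit constants. We have not determined the exact constants for $d=2$, or for $d=3$ and $c_N<3$.

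## Appendix A: Proof of Lemma 4.2

*Parts (a) and (b).* Let $\phi_n=sv_n$, which tends to $\phi=sv$ in $C^2$. By Lemma 4.1,

$$
\kappa\phi_n(\nu_n-1)=A_0(\phi_nz_n)+2\nabla\phi_n\cdot\nabla z_n-z_nA_0\phi_n. \tag{A.1}
$$

The last two terms tend to zero in $L^{3/2}$, hence in $H^{-1}$. Also, $\phi_nz_n\rightharpoonup0$ in $H^1$.

The function $\nu_n\ge0$ has mean one and period $2\pi/n$, so it converges weakly to $1$ as a measure. Testing (A.1) with $\phi_nz_n$ and using $z_n\to1$ on $\operatorname{supp}\nu_n$, we get

$$
\|\phi_nz_n\|_{H^1}^2=\kappa\int\phi_n^2z_n(\nu_n-1)+o(1)\to\kappa\|\phi\|^2.
$$

Thus $(V_n-\bar V)v_n$ tends weakly to zero in $H^{-1}$, and its squared norm tends to $\kappa^{-1}\|sv\|^2$. The weak convergence proves (a). Since $1-Q$ has finite rank and $\bar Vv_n\to\bar Vv$ strongly, (b) follows as well.

*Part (c).* Let $\xi=s/(\kappa+s)$ and $\chi_n=1-\xi z_n$. As $\max\xi<1$, the functions $\chi_n$ are bounded above and below by positive constants for large $n$. They tend to $1$ in every $L^q$ with $q<\infty$. By (2.7),

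$$
a_n(v):=\int|\nabla(\chi_nv)|^2+V_n\chi_n^2v^2=\|\chi_n\nabla v\|^2+\int\chi_n(-\Delta\chi_n+V_n\chi_n)\,v^2.
$$

Using $s(1-\xi)=\kappa\xi$, we compute

$$
-\Delta\chi_n+V_n\chi_n=(\bar V-s)\chi_n+\kappa\xi+2\nabla\xi\cdot\nabla z_n+z_n\Delta\xi+s\xi\nu_n(1-z_n).
$$

The last term is bounded in modulus by $Cn^{-2}\nu_n$. Applying (2.7) with $\chi=1+z_n\in[1/2,3]$ gives $\int\nu_nv^2\le C\|v\|_{H^1}^2$.

The sum of the other terms, multiplied by $\chi_n$, converges in $L^{3/2}$ to $\bar V-s+\kappa\xi=V_*$. By the embedding $H^1\subset L^6$,

$$
a_n(v)=\|\chi_n\nabla v\|^2+\int V_*v^2+o(1)\|v\|_{H^1}^2,
$$

uniformly in $v$.

Let $a_*$ be the quadratic form of $-\Delta+V_*$. The forms $a_n$ are uniformly coercive on $H^1$, and $a_n(v)\to a_*(v)$ for each fixed $v$. If $y_n\rightharpoonup y$ in $H^1$, then $\chi_ny_n\to y$ and $\chi_n\nabla y_n\rightharpoonup\nabla y$ in $L^2$. Hence $\liminf a_n(y_n)\ge a_*(y)$.

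The eigenvalues of $-\Delta+V_n$ are the min–max values of $a_n(v)/\|\chi_nv\|^2$. Testing on the span of the first $k$ eigenvectors of $-\Delta+V_*$ gives $\limsup\lambda_k(V_n)\le\lambda_k(V_*)$.

Conversely, take a subsequence realizing $\liminf\lambda_k(V_n)$. The first $k$ eigenvectors of $-\Delta+V_n$, divided by $\chi_n$, are bounded in $H^1$. After a further extraction, their weak limits are orthonormal in $L^2$. On their span, $a_*(v)\le\liminf\lambda_k(V_n)\,\|v\|^2$. This proves convergence of the eigenvalues.

For $k=1$, every such limit is the nonnegative normalized ground state of $-\Delta+V_*$. The ground states therefore converge in $L^2$. ∎
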